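# Locally parametric density estimation with any model in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort and Jones (1996) estimate a density by fitting a parametric family through a kernel-weighted likelihood. They argue that the estimator is asymptotically normal, with a variance and an order of bias fixed by the number of parameters. This paper gives a limit theorem, with convergence of all moments, for arbitrary smooth families on compact parameter sets, in any dimension and with no rank condition on the scores. The limit is the projection of a Gaussian polynomial on a closed set, which may be curved. Explicit bias and variance formulae follow for any number $p$ of parameters. For nondegenerate models in dimension $d$, counting parameters gives the right answer exactly when $\binom{d+2j}{d}\le p\le\binom{d+2j+1}{d}$ for some $j$. This covers every $p$ when $d=1$, but excludes the normal and product-normal models in every higher dimension. For these models, at bandwidths of order $n^{-1/(d+4)}$ and at every positive $C^2$ density, the limit is not normal and its variance exceeds that of the kernel estimator.

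**Key words:** *curvature, density estimation, equivalent kernel, local likelihood, nearest point, non-normal limit*

## 1. Introduction and summary

Suppose a density $f$ on $\mathbb R^d$ is to be estimated at a point $x$ from independent observations $X_1,\dots,X_n$. Take a kernel $K$, write $K_h(t)=h^{-d}K(t/h)$, and choose a family $f(\cdot,\theta)$ with $p$ parameters. Hjort and Jones (1996), hereafter HJ, maximise

$$L_n(\theta)=n^{-1}\sum_{i=1}^nK_h(X_i-x)\log f(X_i,\theta)-\int K_h(t-x)f(t,\theta)\,dt \tag{1.1}$$

and use $\hat f(x)=f(x,\hat\theta)$. Their main finding concerns $d=1$, symmetric $K$ and $h\to0$. When $p$ is $2j+1$ or $2j+2$, the estimator is approximately normal with

$$\text{bias}\simeq b(x)h^{2j+2},\qquad \text{variance}\simeq\tau_j^2f(x)/(nh), \tag{1.2}$$

where $\tau_j$ depends on the kernel but not on the family. They derive the bias for $p\le4$, conjecture the pattern for larger $p$, and carry the argument to several dimensions in their Section 7. We call the statement that the number of parameters settles the form of the limit the *counting rule*.

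**1.1. What is proved.** In one dimension, $p$ parameters can typically match exactly $p$ Taylor coefficients of $f$. In higher dimensions the coefficients come in blocks, one for each degree. Parameters left over from the complete blocks move the next block along a curved set. They need not be consistently estimated, so the likelihood equations cannot always be linearised.

Section 2 replaces linearisation by a nearest-point problem, and Section 3 gives the resulting limit theorem for an arbitrary smooth model. Section 4 makes the limit explicit and determines all pairs $(d,p)$ for which the counting rule holds. For every other pair the variance constant can be arbitrarily large and the limit need not be normal. Section 5 treats special cases, and shows that the variance HJ state for the product-normal model needs correction. The longer proofs are in Section 6, and Section 7 concludes.

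**1.2. Related work.** The closest successor to HJ is Park, Kim and Jones (2002). They give small-bandwidth theory for a class of estimators containing (1.1), mainly in one dimension, and indicate a multivariate extension. The regular univariate formulae of Section 5.1 should be credited to them and to HJ. Eguchi and Copas (1998) treat large bandwidths. Local models that are linear on the log scale are studied by Loader (1996), by Dovgal (2016) in finite samples, and by Strähl, Ziegel and Dümbgen (2020). No curvature arises in such models.

The local bivariate normal fit underlies the local Gaussian correlation of Tjøstheim and Hufthammer (2013), who obtain normal limits for its parameters. See also Otneim, Karlsen and Tjøstheim (2013) on the bias, and Deep and Deep (2026) for a recent use of the HJ theory in this model. We know of no earlier version of the non-normal limit (4.2), the general equivalent kernel (4.3), or the classification in Theorem 4.

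Describing a constrained estimator by projecting a Gaussian vector on a limiting set goes back to Chernoff (1954); see also Geyer (1994). There the set is a cone. Curvature that persists in the limit is familiar from weak identification (Andrews and Mikusheva, 2016). The polynomial space in Section 5.4 is due to de Boor and Ron (1990).

## 2. The local likelihood on the scale of the window

**2.1. Assumptions and notation.** Put $x=0$. The following are assumed throughout.

- $K$ is a bounded probability density vanishing outside a closed ball $B$ centred at $0$. It need not be symmetric.
- The parameter set $\Theta\subset\mathbb R^p$ is compact, and $f(t,\theta)$ is positive and $C^\infty$ on an open set containing $\{0\}\times\Theta$. Only values near $t=0$ matter, so $f(\cdot,\theta)$ need not integrate to one.
- $f$ is positive and $C^m$ near $0$, for some $m\ge1$.
- $h\to0$ and $nh^d\to\infty$, and $\hat\theta$ is any measurable maximiser of (1.1) over $\Theta$.

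Let $\langle G_1,G_2\rangle=\int KG_1G_2\,dz$, with norm $\|\cdot\|$, and let $R(K)=\int K^2$. The space $\Pi_j$ of polynomials of degree at most $j$ is Euclidean under this inner product and has dimension $N_j=\binom{d+j}{d}$. We write $[G]_j$ for the homogeneous term of degree $j$ in the Taylor expansion of $G$ at $0$.

The notation $Y_n=O_*(c_n)$ means that $E|Y_n/c_n|^\ell$ is bounded for every $\ell\ge1$, and $o_*(c_n)$ means that these moments tend to zero. We write $Y_n\Rightarrow Y$ when $Y_n\to Y$ in distribution and $Y_n=O_*(1)$. All moments then converge, so such limits describe the actual bias and variance.

**2.2. Signal and noise.** Define

$$\delta_n=\{nh^df(0)\}^{-1/2},\qquad \Delta_\theta(t)=\log f(t,\theta)-\log f(t),\qquad G_\theta(z)=\Delta_\theta(hz).$$

For bounded functions $G$ on $B$ put

$$W_n(G)=\delta_n\sum_{i=1}^n\{(KG)(X_i/h)-E(KG)(X_i/h)\},$$

$$D_h(G)=\int K(z)\frac{f(hz)}{f(0)}\{e^{G(z)}-1-G(z)\}\,dz.$$

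Substituting $t=hz$ in (1.1) shows that $-L_n(\theta)/f(0)$ equals $C_n(G_\theta)$ up to a term free of $\theta$, where

$$C_n(G)=D_h(G)-\delta_nW_n(G).$$

As $\varepsilon,h\to0$, uniformly over any uniformly bounded set of functions $G$,

$$\varepsilon^{-2}D_h(\varepsilon G)=\tfrac12\|G\|^2+o(1). \tag{2.1}$$

Split $G_\theta=P_\theta+\rho_\theta$, where $P_\theta=\sum_{j\le m}h^j[\Delta_\theta]_j$. By Taylor's theorem, $\rho_\theta$ and $\nabla_\theta\rho_\theta$ are $o(h^m)$, uniformly for $z\in B$ and $\theta$ in a neighbourhood of $\Theta$.

Let $W$ be the centred Gaussian linear functional on $\Pi_m$ with $\operatorname{Var}W(P)=\int K^2P^2$. Define random polynomials $\xi_n,\xi\in\Pi_m$ by $\langle\xi_n,P\rangle=W_n(P)$ and $\langle\xi,P\rangle=W(P)$ for all $P\in\Pi_m$. The Gaussian vector $\xi$ is nonsingular.

**Lemma 1.** *(i) Let $G_\eta$ be functions on $B$, possibly depending on $n$, that are $C^1$ in $\eta$ on a fixed closed ball $U$ and satisfy $|G_\eta|+|\nabla_\eta G_\eta|\le c_n$. Then $\sup_U|W_n(G_\eta)|=O_*(c_n)$. In particular $\sup_\Theta|W_n(\rho_\theta)|=o_*(h^m)$.*

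*(ii) $\xi_n\Rightarrow\xi$.*

*Proof.* An observation falls in $hB$ with probability $O(h^d)$. For $\ell\ge2$, Rosenthal's (1970) inequality therefore gives

$$E|W_n(G)|^\ell\le C\delta_n^\ell\{(nh^d)^{\ell/2}+nh^d\}\sup|G|^\ell\le C'\sup|G|^\ell.$$

For $\ell>\dim U$, Sobolev's inequality states that $\sup_U|g|^\ell\le C\int_U(|g|^\ell+|\nabla g|^\ell)$. Apply it to $g(\eta)=W_n(G_\eta)$ and take expectations. For $\rho_\theta$, cover $\Theta$ by finitely many balls. Part (ii) follows from the moment bound and Lindeberg's theorem, since the summands are $O(\delta_n)$ and $\operatorname{Var}W_n(P)\to\int K^2P^2$. ∎

**2.3. Nearest points.** Let $S$ be a nonempty closed subset of a Euclidean space. Every point of $S$ nearest to $y$ is a subgradient at $y$ of the finite convex function $\sup_{s\in S}\{\langle y,s\rangle-\frac12\|s\|^2\}$. Convex functions are differentiable almost everywhere, so almost every $y$ has a unique nearest point $\pi_S(y)$. The defining inequalities also give, for $s\in S$,

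$$\|\pi_S(y)-s\|\le2\|y-s\|,\qquad\langle\pi_S(y_1)-\pi_S(y_2),y_1-y_2\rangle\ge0. \tag{2.2}$$

We write $S_n\to S$ when $\operatorname{dist}(y,S_n)\to\operatorname{dist}(y,S)$ for every $y$. Equivalently, every point of $S$ is a limit of points $s_n\in S_n$, and every cluster point of a sequence $s_n\in S_n$ lies in $S$.

## 3. Large sample properties of an arbitrary model

For a scale $\varepsilon_n\to0$, let $S_n=\{P_\theta/\varepsilon_n:\theta\in\Theta\}\subset\Pi_m$.

**Theorem 1.** *Suppose that $h^m=O(\varepsilon_n)$, that $\delta_n/\varepsilon_n\to\alpha<\infty$, and that $S_n\to S$ for a nonempty closed set $S$. If $\alpha=0$, suppose also that $S$ has a unique element of least norm. Then $P_{\hat\theta}/\varepsilon_n\Rightarrow\pi_S(\alpha\xi)$ and*

$$\frac{\hat f(0)-f(0)}{\varepsilon_nf(0)}\Rightarrow\pi_S(\alpha\xi)(0). \tag{3.1}$$

The right side is the value at the origin of the polynomial $\pi_S(\alpha\xi)$. The proof is in Section 6.1. The model may be unidentifiable, its scores may be dependent, and the best parameter may lie on the boundary of $\Theta$.

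The convergence assumptions serve only to name the limit. Suppose $f(0)=f(0,\theta)$ for some $\theta$, without which $\hat f(0)$ is inconsistent. Take

$$\varepsilon_n=\delta_n+h^m+\min_\Theta\|P_\theta\|,$$

which tends to zero. The functions $\operatorname{dist}(\cdot,S_n)$ are 1-Lipschitz and bounded at the origin. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\alpha$ and $S$ exist.

## 4. Any number of parameters

**4.1. Matched and unmatched coefficients.** Fix $k\ge1$ and take $m=k$. The parameters that match $f$ to order $k-1$ form the compact set

$$F=\{\theta\in\Theta:[\Delta_\theta]_j=0\text{ for }j<k\}.$$

Call $\theta\in F$ *regular* if it is interior to $\Theta$ and the Taylor polynomials of degree $k-1$ of the scores $\partial\log f(\cdot,\theta)/\partial\theta_i$ span $\Pi_{k-1}$. Near such a point $F$ is a manifold of dimension $p-N_{k-1}$.

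Let $V_k$ be the orthogonal complement of $\Pi_{k-1}$ in $\Pi_k$. Let $\zeta$ and $q_\theta$ be the projections of $\xi$ and $[\Delta_\theta]_k$ on $V_k$, and put $Q=\{q_\theta:\theta\in F\}$. Let $\kappa\in\Pi_{k-1}$ and $r\in V_k$ represent evaluation at the origin, so that $\langle\kappa+r,P\rangle=P(0)$ on $\Pi_k$.

For $\theta\in F$ we have $q_\theta-[\Delta_\theta]_k\in\Pi_{k-1}$ and $f(0)[\Delta_\theta]_k=[f(\cdot,\theta)-f]_k$. Hence

$$f(0)q_\theta(0)=\langle\kappa,[f-f(\cdot,\theta)]_k\rangle. \tag{4.1}$$

If $K$ is symmetric, meaning $K(-z)=K(z)$, then $\kappa$ is even and the elements of $V_k$ have the parity of $k$. In that case $r=0$ for odd $k$.

The behaviour of the estimator depends on the ratio

$$\lambda_n=h^k/\delta_n=\{nh^{d+2k}f(0)\}^{1/2}.$$

**4.2. Small and critical bandwidths.** Consider the condition

**(A)** $F$ is nonempty and its regular points are dense in it.

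This condition is generic. If $\Theta$ is a ball, apply Sard's theorem to the Taylor map on $\Theta$ and on its boundary. For almost every value of the Taylor polynomial of $\log f$, the set $F$ is then either empty or satisfies (A).

**Theorem 2.** *Assume (A), $nh^{d+2k-2}\to\infty$ and $\lambda_n\to\lambda\in[0,\infty)$. Then*

$$\{nh^d/f(0)\}^{1/2}\{\hat f(0)-f(0)\}\Rightarrow Y_\lambda=W(\kappa)+\pi_{\lambda Q}(\zeta)(0). \tag{4.2}$$

*Proof.* Take $\varepsilon_n=\delta_n$, and note that $\delta_n/h^j\to0$ for $j<k$. We show that $S_n\to\Pi_{k-1}+\lambda Q$.

Suppose $P_{\theta_n}/\delta_n\to P$ along a subsequence. Then $[\Delta_{\theta_n}]_j\to0$ for $j<k$, so any cluster point $\theta$ of $\theta_n$ lies in $F$. Also $[P]_k=\lambda[\Delta_\theta]_k$. Thus $P\in\Pi_{k-1}+\lambda Q$.

Conversely, let $\theta\in F$ be regular and let $A\in\Pi_{k-1}$. The implicit function theorem gives $\theta_n\to\theta$ with $[\Delta_{\theta_n}]_j=\delta_nh^{-j}[A]_j$ for $j<k$. Then $P_{\theta_n}/\delta_n\to A+\lambda[\Delta_\theta]_k$. By (A), these limits are dense in $\Pi_{k-1}+\lambda Q$.

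Theorem 1 now applies with $\alpha=1$. The projection splits over the orthogonal spaces $\Pi_{k-1}$ and $V_k$, and the first component has the value $\langle\xi,\kappa\rangle=W(\kappa)$ at the origin. ∎

**4.3. Larger bandwidths.** Here we use the condition

**(B)** $\|q_\theta\|$ has a unique minimiser $\theta_0$ on $F$. This point is regular, and the Hessian $H$ of $\frac12\|q_\theta\|^2$ along $F$ is positive definite there.

Write $f_0=f(\cdot,\theta_0)$ and $q_0=q_{\theta_0}$. In local coordinates on $F$, with derivatives taken at $\theta_0$, we have $H_{ij}=\langle\partial_iq,\partial_jq\rangle+\langle q_0,\partial_i\partial_jq\rangle$. The second term is the effect of curvature. Define

$$\kappa_*=\kappa+\sum_{i,j}(\partial_iq)(0)\,(H^{-1})_{ij}\,\partial_jq. \tag{4.3}$$

This does not depend on the coordinates. If $p=N_{k-1}$, the Hessian condition is void and $\kappa_*=\kappa$.

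**Theorem 3.** *Assume (B). There are numbers $b_h$, depending on $h$ but not on $n$, such that whenever $\lambda_n\to\infty$,*

$$\{nh^d/f(0)\}^{1/2}\{\hat f(0)-f(0)-b_h\}\Rightarrow N\Bigl(0,\int K^2\kappa_*^2\Bigr). \tag{4.4}$$

*They satisfy*

$$b_h=h^k\langle\kappa,[f-f_0]_k\rangle+o(h^k). \tag{4.5}$$

*If $K$ is symmetric, $k$ is odd and $f$ is $C^{k+1}$ near $0$, then*

$$b_h=h^{k+1}\bigl\{\langle\kappa,[f-f_0]_{k+1}\rangle-f(0)\langle[v]_k,q_0\rangle\bigr\}+o(h^{k+1}). \tag{4.6}$$

*Here $v$ is any linear combination of the scores at $\theta_0$ whose Taylor polynomial of degree $k-1$ equals $[\kappa]_{k-1}$.*

Thus the equivalent kernel is $K\kappa_*$. The proof is in Section 6.2.

**4.4. When counting parameters is enough.** Given $p$, define $k$ by $N_{k-1}\le p<N_k$. Call a model *nondegenerate* at $f$ if (A) and (B) hold with this $k$, and if $F$ is a single point when $p=N_{k-1}$.

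**Theorem 4.** *Let $K$ be symmetric and let $f$ be $C^\infty$ near $0$.*

*(i) Suppose $N_{2j}\le p\le N_{2j+1}$ for some $j\ge0$. For every nondegenerate model, and all bandwidths with $nh^{d+2k-2}\to\infty$, the limit (4.4) holds with $\kappa_*=\kappa$. The variance constant depends only on $K$ and $j$, and $b_h/h^{2j+2}$ converges to the constant in (4.5) or (4.6), according as $k$ is even or odd.*

*(ii) For every other $p$ and every $c>0$, some nondegenerate $p$-parameter model has $\kappa_*=\kappa+cr$, where $r\ne0$. The variance constant in (4.4) is therefore unbounded over such models. For large $c$, the limit $Y_\lambda$ in (4.2) is non-normal for all sufficiently large $\lambda$.*

In the plane, for example, the rule fails for $p=4,5$, for $p=11,\dots,14$, for $p=22,\dots,27$, and so on.

*Proof.* (i) Either $k=2j+1$, and all elements of $V_k$ vanish at the origin, or $k=2j+2$ and $F=\{\theta_0\}$. In both cases $\kappa_*=\kappa$ and $Y_\lambda=W(\kappa)+\lambda q_0(0)$. Being even, $\kappa$ is in both cases the element of $\Pi_{2j}$ that represents evaluation at $0$.

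It suffices to consider subsequences along which $\lambda_n\to\lambda\in[0,\infty]$. If $\lambda=\infty$, use Theorem 3. Otherwise use Theorem 2, noting that $b_h/\{\delta_nf(0)\}\to\lambda q_0(0)$ by (4.1) and (4.5).

(ii) Now $k$ is even, and $\nu=p-N_{k-1}$ satisfies $1\le\nu<\dim V_k$. The even polynomial $\kappa$ has degree at most $k-2$, so $\langle\kappa+r,|z|^2\kappa\rangle=0$. Since $\langle\kappa,|z|^2\kappa\rangle>0$, we get $r\ne0$.

Choose orthonormal $\phi_0,\dots,\phi_\nu\in V_k$ with $\phi_1=r/\|r\|$, and let $\beta=1/c-1$. For $\theta=(a,s)$ in the product of the unit balls of $\Pi_{k-1}$ and $\mathbb R^\nu$, define

$$\log f(t,\theta)=\log f(t)+a(t)+[q(s)]_k(t),\qquad q(s)=(1+\tfrac12\beta s_1^2)\phi_0+\sum_{i=1}^\nu s_i\phi_i.$$

Then $F=\{a=0\}$, $q_\theta=q(s)$, and

$$\|q(s)\|^2=1+s_1^2/c+\tfrac14\beta^2s_1^4+\sum_{i\ge2}s_i^2.$$

The model is nondegenerate, with $H=\operatorname{diag}(1/c,1,\dots,1)$. Since $\phi_i(0)=\langle r,\phi_i\rangle$, formula (4.3) gives $\kappa_*=\kappa+cr$.

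Take $c$ so large that $\int K^2\kappa_*^2>\int K^2\kappa^2$. The difference $Y_\lambda-W(\kappa)$ is bounded. If $Y_\lambda$ were normal, comparison of tails would give $\operatorname{Var}Y_\lambda=\int K^2\kappa^2$. It is therefore enough to show that $\operatorname{Var}Y_\lambda\to\int K^2\kappa_*^2$ as $\lambda\to\infty$.

Let $\lambda^{(i)}\to\infty$. By Theorem 2 there are increasing sample sizes $n_i$ and bandwidths $h_i<1/i$, with $\lambda_{n_i}=\lambda^{(i)}$, at which the left side of (4.2) has variance within $1/i$ of $\operatorname{Var}Y_{\lambda^{(i)}}$. Theorem 3, applied along this sequence, gives the claim. ∎

## 5. Special cases

**5.1. One dimension.** Here $N_j=j+1$ and $k=p$, so every $p$ falls under Theorem 4(i). Nondegeneracy means that exactly one $\theta_0$ matches $f$ to order $p-1$, that it is interior, and that the Wronskian of the scores is nonzero there. This gives (1.2) for all $p$.

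For $p=2$, (4.5) reads $b_h\simeq\frac12h^2(f-f_0)''(0)\int z^2K$. For $p=1$, with score $u$, we have $[v]_1=zu'(0)/u(0)$, and (4.6) becomes formula (3.7) of HJ.

**5.2. The running multivariate normal.** Let $d\ge2$ and write the normal family as

$$\log f(t,\theta)=c+b't-\tfrac12t'\Omega t,\qquad 2c=\log\det\Omega-b'\Omega^{-1}b-d\log2\pi,$$

with $\theta=(b,\Omega)$. The matrix $\Omega$ ranges over all positive definite matrices, or over the diagonal ones for the product-normal model. In both cases $N_1<p<N_2$, so $k=2$. In this subsection the parameter set is not restricted to a compact set.

Assume that $K$ is invariant under permutations and sign changes of the coordinates. Put $\sigma_K^2=\int z_1^2K$, and assume

$$\int|z|^2K^2\le d\sigma_K^2R(K). \tag{5.1}$$

By Chebyshev's association inequality, (5.1) holds for radially nonincreasing kernels and for products of a symmetric unimodal kernel.

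Now $\kappa=1$, and $F$ is the hypersurface of matrices determined by

$$b=\nabla\log f(0),\qquad\log\det\Omega-b'\Omega^{-1}b=2\log f(0)+d\log2\pi. \tag{5.2}$$

Along each ray $\{u\Omega:u>0\}$, the left side of the second equation increases from $-\infty$ to $\infty$ with positive derivative. So $F$ meets each ray once and all its points are regular, whatever $f$ may be. With $\Omega_f=-\nabla^2\log f(0)$,

$$q_\theta(z)=\tfrac12\sigma_K^2\operatorname{tr}(\Omega-\Omega_f)-\tfrac12z'(\Omega-\Omega_f)z. \tag{5.3}$$

Since $\det\Omega$ is bounded away from zero on $F$, the set $Q$ is closed.

**Theorem 5.** *Let $f$ be any density that is positive and $C^2$ near $0$, and let $nh^{d+4}f(0)\to\lambda^2\in(0,\infty)$. For either normal model, (1.1) has a maximiser with probability tending to one, and (4.2) holds in distribution. The limit $Y_\lambda$ is not normal, and $\operatorname{Var}Y_\lambda>R(K)$.*

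The proof is in Section 6.3. The ordinary kernel estimator, at the same bandwidths, has a normal limit with variance $R(K)$.

**5.3. An explicit variance.** Section 7 of HJ assigns the variance of the kernel estimator to models with at most two parameters per direction, such as the product-normal. This fails at larger bandwidths too, even when the model is true.

Let $d=2$ and let $K$ be uniform on $[-1,1]^2$. Let $f$ be product-normal with means $\mu_i$ and variances $\sigma_i^2$, interior to a compact $\Theta$. Then (B) holds with $q_0=0$. Put $m_i=\sigma_i^2+(x_i-\mu_i)^2$. The derivative of the left side of the second equation in (5.2) with respect to $\Omega_{ii}$ is $m_i$. The tangent to $Q$ at $q_0$ is therefore spanned by

$$g=m_2(z_1^2-\tfrac13)-m_1(z_2^2-\tfrac13).$$

We have $g(0)^2=(m_1-m_2)^2/9$ and $\|g\|^2=\frac4{45}(m_1^2+m_2^2)$, while $\kappa_*=1+g(0)g/\|g\|^2$. For $nh^6\to\infty$, Theorem 3 gives

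$$\operatorname{Var}\hat f(x)\sim\frac{R(K)f(x)}{nh^2}\Bigl\{1+\frac54\,\frac{(m_1-m_2)^2}{m_1^2+m_2^2}\Bigr\}.$$

The factor in braces takes every value in $[1,9/4)$ as $x$ varies.

**5.4. Points where the rank condition fails.** Suppose $f=f(\cdot,\theta_0)$ with $\theta_0$ interior. Assume only that, for some $j$, the map $\theta\mapsto\sum_{i\le j}[\Delta_\theta]_i$ vanishes at $\theta_0$ alone and has injective derivative there. Let $\delta_n=o(h^{2j})$ and $h^m=O(\delta_n)$ for some $m\ge j$. By compactness, $\|P_\theta\|\ge ch^j|\theta-\theta_0|$ for some $c>0$.

Choose linear coordinates in which the scores $u_i$ at $\theta_0$ have linearly independent lowest-order terms $[u_i]_{k_i}$, where $k_i\le j$. These terms span the least space $\mathcal U$ of de Boor and Ron (1990). Writing $(\theta-\theta_0)_i=\delta_nh^{-k_i}y_i$, we have

$$P_\theta/\delta_n=\sum_iy_i\{[u_i]_{k_i}+O(h)\}+O(|\theta-\theta_0|^2/\delta_n).$$

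The last term is $O(\delta_n/h^{2j})=o(1)$ whenever $y$ or $P_\theta/\delta_n$ is bounded. Hence $S_n\to\mathcal U$ for $\varepsilon_n=\delta_n$. By Theorem 1 the limit is centred normal with variance $\int K^2\kappa_{\mathcal U}^2$, where $\kappa_{\mathcal U}\in\mathcal U$ represents evaluation at $0$ on $\mathcal U$. In one dimension this covers zeros of the Wronskian.

## 6. Supplementing proofs

**6.1. Proof of Theorem 1.** The functions $G_\theta$ are uniformly bounded on $B$. So for small $h$ there are positive constants with

$$c\|G_\theta\|^2\le D_h(G_\theta)\le C\|G_\theta\|^2\quad\text{for all }\theta\in\Theta. \tag{6.1}$$

Put $T_n=P_{\hat\theta}/\varepsilon_n$ and choose $\theta_n$ with $\|P_{\theta_n}\|=O(\varepsilon_n)$. Divide the inequality $C_n(G_{\hat\theta})\le C_n(G_{\theta_n})$ by $\varepsilon_n^2$. Since $\rho_\theta=o(\varepsilon_n)$ uniformly,

$$\|T_n\|^2\le C'\Bigl\{1+\|\xi_n\|(1+\|T_n\|)+\varepsilon_n^{-1}\sup_\Theta|W_n(\rho_\theta)|\Bigr\}.$$

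By Lemma 1,

$$T_n=O_*(1). \tag{6.2}$$

So far we have used only that $\delta_n+h^m+\min_\Theta\|P_\theta\|=O(\varepsilon_n)$.

Fix $s\in S$ and choose $\theta_n$ with $P_{\theta_n}/\varepsilon_n\to s$. The same comparison, now with (2.1) and (6.2), gives

$$\tfrac12\|T_n\|^2-\alpha\langle\xi_n,T_n\rangle\le\tfrac12\|s\|^2-\alpha\langle\xi_n,s\rangle+o_p(1).$$

The pairs $(\xi_n,T_n)$ are tight. Let $(\xi,T)$ be a subsequential limit in distribution. The distance functions of $S_n$ converge locally uniformly, so $T\in S$ almost surely. Almost surely, the last inequality holds in the limit for all $s$ in a countable dense subset of $S$. Thus $T$ is a point of $S$ nearest to $\alpha\xi$.

That point is almost surely unique, by Section 2.3 if $\alpha>0$ and by assumption if $\alpha=0$. Hence $T_n\Rightarrow\pi_S(\alpha\xi)$. Finally, $\hat f(0)/f(0)=\exp\{\varepsilon_nT_n(0)\}$, and the exponent $\Delta_{\hat\theta}(0)$ is bounded. The left side of (3.1) is therefore $T_n(0)+O_*(\varepsilon_n)$. ∎

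**6.2. Proof of Theorem 3.**

*Rescaled coordinates.* By regularity there are smooth coordinates $\theta=\theta(a,s)$ near $\theta_0=\theta(0,0)$ in which $a=\sum_{j<k}[\Delta_\theta]_j$. Write $q(s)=q_{\theta(0,s)}$. Let $\eta=(A,s)$ range over a small closed ball $U$ about zero, with $A\in\Pi_{k-1}$ expressed in an orthonormal basis. Define $a\in\Pi_{k-1}$ by

$$h^{-k}a(hz)=A(z)+q(s)(z)-[\Delta_{\theta(0,s)}]_k(z), \tag{6.3}$$

and put $\theta_h(\eta)=\theta(a,s)$. The coefficients of $a$, and all their $\eta$-derivatives, are $O(h)$. For small $h$, the map $\theta_h$ is thus a diffeomorphism of $U$ into the interior of $\Theta$.

Let $\Gamma_h(\eta)=h^{-k}G_{\theta_h(\eta)}$. Taylor's formula gives

$$\Gamma_h(\eta)(z)=h^{-k}a(hz)+\int_0^1\frac{(1-u)^{k-1}}{(k-1)!}\{(z\cdot\nabla_t)^k\Delta_{\theta_h(\eta)}\}(uhz)\,du.$$

So $\Gamma_h(\eta)\to A+q(s)$, together with all $\eta$-derivatives, uniformly on $U\times B$. Because $(e^y-1-y)/y^2$ is smooth, it follows that

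$$\Lambda_h(\eta):=h^{-2k}D_h(h^k\Gamma_h(\eta))\to\tfrac12\|A\|^2+\tfrac12\|q(s)\|^2,$$

again with all derivatives. The limit has a critical point at zero, with Hessian $\operatorname{diag}(I,H)$.

Shrink $U$ so that $\nabla^2\Lambda_h\ge cI$ on $U$, for some $c>0$ and all small $h$. Then $\Lambda_h$ has a unique minimiser $\eta_h$, and $\eta_h\to0$. Define

$$b_h=f(0,\theta_h(\eta_h))-f(0)=f(0)\bigl[\exp\{h^k\Gamma_h(\eta_h)(0)\}-1\bigr].$$

This equals $h^kf(0)q_0(0)+o(h^k)$, which is (4.5) by (4.1).

*Localisation.* We claim that there is $\gamma>0$ such that, for small $h$, every $\theta\in\Theta$ with

$$h^{-2k}D_h(G_\theta)\le\tfrac12\|q_0\|^2+\gamma$$

lies in $\theta_h(\operatorname{int}U)$. Suppose not. Then there are $h_i\to0$ and $\theta_i\notin\theta_{h_i}(\operatorname{int}U)$ for which the left side has upper limit at most $\frac12\|q_0\|^2$.

By (6.1), $h_i^{-k}P_{\theta_i}$ is bounded. Along a subsequence, $\theta_i\to\theta\in F$ and $h_i^{-k}P_{\theta_i}\to A+q_\theta$ for some $A\in\Pi_{k-1}$. By (2.1), $\|A\|^2+\|q_\theta\|^2\le\|q_0\|^2$, so (B) gives $A=0$ and $\theta=\theta_0$. Thus $\theta_i=\theta(a_i,s_i)$ with $s_i\to0$ and $h_i^{-k}a_i(h_i\,\cdot)\to q_0-[\Delta_{\theta_0}]_k$. The polynomials $A_i$ determined by (6.3) then tend to zero. This contradiction proves the claim.

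The bound (6.2) applies with $\varepsilon_n=h^k$. With Lemma 1 it gives $W_n(h^{-k}G_{\hat\theta})=\langle\xi_n,T_n\rangle+o_*(1)=O_*(1)$. Comparing $\hat\theta$ with $\theta_h(\eta_h)$ now yields

$$h^{-2k}D_h(G_{\hat\theta})\le\Lambda_h(\eta_h)+O_*(\lambda_n^{-1}).$$

Let $\mathcal E_n$ be the event that $\hat\theta=\theta_h(\hat\eta)$ for some $\hat\eta\in\operatorname{int}U$. By the claim and Markov's inequality, $\Pr(\mathcal E_n^c)=O(\lambda_n^{-\ell})$ for every $\ell$.

*Linearisation.* On $\mathcal E_n$, the point $\hat\eta$ minimises $\Lambda_h-\lambda_n^{-1}W_n(\Gamma_h)$, so

$$\nabla\Lambda_h(\hat\eta)=\lambda_n^{-1}W_n(\nabla\Gamma_h(\hat\eta)).$$

By Lemma 1, $M_n=\sup_U\{|W_n(\nabla\Gamma_h)|+|W_n(\nabla^2\Gamma_h)|\}$ is $O_*(1)$. Strong convexity gives $|\hat\eta-\eta_h|\le M_n/(c\lambda_n)$. Expanding both sides about $\eta_h$ gives

$$\hat\eta-\eta_h=\lambda_n^{-1}\{\nabla^2\Lambda_h(\eta_h)\}^{-1}W_n(\nabla\Gamma_h(\eta_h))+O(M_n^2/\lambda_n^2).$$

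Insert this in $\hat f(0)=f(0)\exp\{h^k\Gamma_h(\hat\eta)(0)\}$. On $\mathcal E_n$,

$$\frac{\hat f(0)-f(0)-b_h}{\delta_nf(0)}=W_n(\kappa_h)+O(M_n^2/\lambda_n), \tag{6.4}$$

where, with everything evaluated at $\eta_h$,

$$\kappa_h(z)=e^{h^k\Gamma_h(0)}\,\nabla\Gamma_h(0)'(\nabla^2\Lambda_h)^{-1}\nabla\Gamma_h(z).$$

The nonrandom function $\kappa_h$ tends uniformly to $\kappa_*$, so $W_n(\kappa_h)\Rightarrow W(\kappa_*)$ by Lemma 1.

The left side of (6.4) is always at most $C\lambda_n(1+\|T_n\|)$ in absolute value. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E_n^c$ to each moment tends to zero. This proves (4.4).

*The bias for odd $k$.* Put $\bar\theta=\theta_h(\eta_h)$ and $e_h(z)=f(hz,\bar\theta)-f(hz)$. Since $\bar\theta$ is a critical point of $D_h(G_\theta)$, we have $\langle u(h\,\cdot),e_h\rangle=0$ for every linear combination $u$ of the scores at $\bar\theta$.

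By regularity, for each $j<k$ there is such a combination $v_j$ whose Taylor polynomial of degree $k-1$ is $[\kappa]_j$. Its coefficients can be chosen to converge as $h\to0$, with $v_{k-1}\to v$. Then

$$\sum_{j<k}h^{-j}v_j(hz)=\kappa(z)+h[v]_k(z)+o(h).$$

Also $e_h=h^k\{f(0)q_0+o(1)\}$. Hence

$$0=\langle\kappa,e_h\rangle+h^{k+1}f(0)\langle[v]_k,q_0\rangle+o(h^{k+1}).$$

Since $r=0$, the polynomial $\kappa$ represents evaluation at $0$ on all of $\Pi_k$. Taylor expansion of $e_h$ to order $k+1$ therefore gives

$$\langle\kappa,e_h\rangle=b_h+h^{k+1}\langle\kappa,[f_0-f]_{k+1}\rangle+o(h^{k+1}).$$

The last two displays prove (4.6). ∎

**6.3. Proof of Theorem 5.**

*Reduction to a compact set.* Fix $\theta_1\in F$. By (2.1), uniformly for $P$ in bounded subsets of $\Pi_2$,

$$h^{-4}\{C_n(G_{\theta_1}+h^2P)-C_n(G_{\theta_1})\}=\tfrac12\|P\|^2+\langle[\Delta_{\theta_1}]_2-\lambda_n^{-1}\xi_n,P\rangle+o(1).$$

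Given $\epsilon>0$, there is thus $L$ such that, for large $n$ and with probability at least $1-\epsilon$, the left side is positive on $\|P\|=L$. It is convex in $P$ and vanishes at zero, so it is then positive for $\|P\|\ge L$.

Every normal density has $G_\theta=G_{\theta_1}+h^2P$ for some $P\in\Pi_2$. If $\|P\|<L$, then $c$, $b$ and $\Omega$ are bounded, and $\log\det\Omega\ge2c+d\log2\pi$. For all large $M$, the parameter therefore lies in the compact set

$$\Theta_M=\{|b|\le M,\ \operatorname{tr}\Omega\le M,\ \det\Omega\ge1/M\}.$$

On the event above, the unrestricted maximisers are exactly the maximisers over $\Theta_M$.

By Sard's theorem, we may take $M$ to be an arbitrarily large regular value of $\operatorname{tr}\Omega$ on $F$. Then (A) holds for $\Theta_M$, and Theorem 2 applies with $Q_M=\{q_\theta:\theta\in F\cap\Theta_M\}$. As $M\to\infty$, the probability that $\pi_{\lambda Q_M}(\zeta)=\pi_{\lambda Q}(\zeta)$ tends to one. Since $\epsilon$ was arbitrary, existence of a maximiser and convergence in distribution follow.

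*The variance.* Write $Y_\lambda=W(1)+\psi(\zeta)$, where $\psi(y)=\langle r,\pi_{\lambda Q}(y)\rangle$. By (2.2), $\psi$ has at most linear growth and is nondecreasing in the direction $r$.

The elements of $V_2$ invariant under permutations and sign changes are the multiples of $d\sigma_K^2-|z|^2$. Both $r$ and $w=E\{W(1)\zeta\}$ are invariant. The polynomial $r$ is a positive multiple, since $r(0)=\|r\|^2>0$. By (5.1), $\langle w,r\rangle=\int K^2r\ge0$, so $w$ is a nonnegative multiple of $r$.

The Gaussian shift formula gives

$$E\bigl[\exp\{uW(1)-\tfrac12u^2R(K)\}\psi(\zeta)\bigr]=E\psi(\zeta+uw),$$

and the right side is nondecreasing in $u$. Differentiating the left side at $u=0$ shows that $\operatorname{Cov}\{W(1),\psi(\zeta)\}\ge0$.

The set $F$ meets rays of arbitrarily large condition number, while $\det\Omega$ is bounded away from zero on it. So $\operatorname{tr}\Omega$ is unbounded on $F$, and by (5.3) the value $q(0)$ is not constant on $Q$. Since $\zeta$ has full support, the first inequality in (2.2) shows that $\psi(\zeta)$ is not almost surely constant. Hence

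$$\operatorname{Var}Y_\lambda\ge R(K)+\operatorname{Var}\psi(\zeta)>R(K).$$

*Non-normality.* Since $\operatorname{tr}\Omega>0$, (5.3) shows that $\psi$ is bounded below. Thus $Y_\lambda\ge W(1)-C$ for a constant $C$. A normal variable satisfying this bound has variance at most $R(K)$, by comparison of lower tails. So $Y_\lambda$ is not normal. ∎

## 7. Conclusions

For small bandwidths, local likelihood fitting acts as a projection of noisy Taylor coefficients on those the model can produce. For nondegenerate models, the number of parameters determines the variance exactly when $N_{2j}\le p\le N_{2j+1}$ for some $j$. For other $p$, including the multivariate normal models, the tangent directions and curvature of the model enter the leading variance. At the critical bandwidth the limit law can be non-normal, so pointwise intervals built on the usual normal approximation are not justified there.

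The results are pointwise and of first order. They concern the likelihood (1.1) with a compactly supported kernel, and do not cover the more general estimating equations of HJ. When the approximation error dominates the noise and (B) fails, Theorem 1 gives at most the leading error, and the fluctuations around it remain to be described.

## References

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* **84**, 1249–1264.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* **25**, 573–578.

de Boor, C. and Ron, A. (1990). On multivariate polynomial interpolation. *Constructive Approximation* **6**, 287–302.

Deep, A. and Deep, G. (2026). Local Gaussian correlation in the tails: a scarcity diagnostic, an optimal local bandwidth, and the limits of adaptivity. arXiv:2607.03888.

Dovgal, S. (2016). Towards model selection for local log-density estimation. Fisher and Wilks-type theorems. arXiv:1607.00806.

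Eguchi, S. and Copas, J.B. (1998). A class of local likelihood methods and near-parametric asymptotics. *Journal of the Royal Statistical Society* Series B **60**, 709–724.

Geyer, C.J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics* **22**, 1993–2010.

Hjort, N.L. and Jones, M.C. (1996). Locally parametric nonparametric density estimation. *Annals of Statistics* **24**, 1619–1647. Also arXiv:2604.18657.

Loader, C.R. (1996). Local likelihood density estimation. *Annals of Statistics* **24**, 1602–1618.

Otneim, H., Karlsen, H.A. and Tjøstheim, D. (2013). Bias and bandwidth for local likelihood density estimation. *Statistics and Probability Letters* **83**, 1382–1387.

Park, B.U., Kim, W.C. and Jones, M.C. (2002). On local likelihood density estimation. *Annals of Statistics* **30**, 1480–1495.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* **8**, 273–303.

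Strähl, C., Ziegel, J.F. and Dümbgen, L. (2020). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

Tjøstheim, D. and Hufthammer, K.O. (2013). Local Gaussian correlation: a new measure of dependence. *Journal of Econometrics* **172**, 33–48.
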